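# Interacting rotting bandits have a sharp learnability threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rotting bandits are as easy as stochastic ones when a pull lowers only the value of the pulled arm. We determine how far this extends when a pull may lower the value of every arm. The answer depends on whether the order of the pulls affects the total reward, and on a *spillover ratio* $\kappa$, which compares the decay of an untouched arm with the largest decay among the pulled arms. Suppose that the order does not matter. For $\kappa<1$, the FEWA algorithm, with no knowledge of the interaction, has regret $\widetilde O(\sqrt{KT/(1-\kappa)})$ with $K$ arms and $T$ rounds. For $\kappa>1$, the minimax regret is linear. At $\kappa=1$, FEWA degrades to $T^{2/3}$. There we give a new policy with square-root regret for unknown linear interactions, and with exponent arbitrarily close to $1/2$ for unknown smooth ones. Conversely, *every* interaction that is order-dependent or has $\kappa>1$ can be combined with ordinary rested decay so that no policy has sublinear regret at an unknown horizon.

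## 1 Introduction

In a rested rotting bandit, the mean reward of an arm is a non-increasing function of the number of times it has been pulled. Heidari et al. (2016) solved the noiseless problem, and Levine et al. (2017) obtained regret of order $T^{2/3}$ with noise. Seznec et al. (2019) then showed that their algorithm FEWA attains $\widetilde O(\sqrt{KT})$, the rate of stationary bandits.

These results require that the arms do not affect each other, which is seldom true in the motivating applications. A song tires a listener of similar songs, and an exercise leaves less to learn from related exercises. Mistakes then become harder to account for: a pull changes the future of all arms, and the learner can never reset.

What is known about such effects is mostly negative. Seznec et al. (2020) proved that rested and restless decay are each learnable, but that allowing both forces linear regret. Seznec (2020) found a similar obstruction for arms that share linear features. Genalti et al. (2026) let a pull age the neighbors of an arm in a graph. They showed that disjoint cliques are learnable and that general graphs are not. In a different model, where whole allocations can be evaluated repeatedly, Oki and Sakaue (2024) obtained $T^{2/3}$ regret for gross substitutes objectives. These works leave open which interactions can be added to the rested model without losing learnability.

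We answer this question. An interaction can be added exactly when the total reward does not depend on the order of the pulls and a *maximum principle* holds: over any stretch of play, the largest decay occurs at an arm that was pulled. The principle is quantified by a ratio $\kappa$, which equals $0$ in the rested model. For order-independent rewards, our bounds are the following, up to logarithms.

| Regime | Upper bound | Lower bound |
|---|---|---|
| $\kappa<1$ | $\sqrt{KT/(1-\kappa)}$ | $\sqrt{KT}$ |
| $\kappa=1$, linear interaction | $K^{3/2}\sqrt T$ | $\sqrt{KT}$ |
| $\kappa=1$, $C^s$ interaction, fixed $K$ | $T^{(s+1)/(2s+1)}$ | $\sqrt T$ |
| $1\le\kappa\le2$, any interaction | $(\kappa-1)T+K^{1/3}T^{2/3}$ | $(\kappa-1)T+\sqrt{KT}$ |

In every row the interaction is unknown, and each arm may also have an arbitrary unknown decay of its own.

## 2 Preliminaries

There are $K\ge2$ arms, and the game stops after $T\le H$ rounds, where $H\ge2$. Let $x_t\in\mathbb N^K$ count the pulls made before round $t$, so that $x_1=0$. The learner picks an arm $i_t$, observes
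$$o_t=\mu_{i_t}(x_t)+\varepsilon_t,$$
and moves to $x_{t+1}=x_t+e_{i_t}$. Given the past and $i_t$, the noise $\varepsilon_t$ is centered and $\sigma^2$-sub-Gaussian. We write $|x|=\sum_ix_i$ and $Q=[0,H]^K$, and we compare vectors coordinatewise.

**Assumption 1.** The field $\mu:Q\to[0,L]^K$ is continuous, and $x\le y$ implies $\mu(x)\ge\mu(y)$.

By linear interpolation, this covers every rested rotting bandit with means in $[0,L]$.

**Definition 1.** A field $\mu$ is *conservative* if $\mu=\nabla F$ for some $F$, normalized by $F(0)=0$. Its *spillover ratio* $\kappa(\mu)$ is the least $\kappa\ge0$ such that
$$\mu_j(x)-\mu_j(y)\le\kappa\max_{i:\,y_i>x_i}\big(\mu_i(x)-\mu_i(y)\big)\tag{1}$$
whenever $x\le y$, $x\ne y$ and $y_j=x_j$. It is $\infty$ if no such $\kappa$ exists.

The condition $\kappa\le1$ is a nonlinear form of the maximum principle of potential theory (Frostman, 1935). An *own decay* is a continuous non-increasing term $\rho_i(x_i)\ge0$ added to $\mu_i$. Own decays keep a field conservative and cannot increase $\kappa$.

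**Examples.**

- Rested bandits are conservative, with $\kappa=0$.
- A linear interaction $b-Ax$, where $A$ has non-negative entries, is conservative exactly when $A$ is symmetric. If the diagonal is positive, then $\kappa\le\max_j\sum_{i\ne j}A_{ji}/A_{ii}$. Weak enough interactions therefore have $\kappa<1$ on any graph.
- A decay shared by all arms is conservative, with $\kappa=1$.
- Suppose that two tags wear out at the same linear rate, that two arms carry one tag each, and that a third arm carries both. Then $\kappa=2$.

**The learning problem.** Let $J_T=\sum_{t\le T}\mu_{i_t}(x_t)$, and let $J_T^\star$ be its maximum over all sequences of $T$ pulls. The regret is $R_T=J_T^\star-J_T\ge0$. When the stopping time is unknown, we measure a policy by
$$\overline R_H=\max_{T\le H}\mathbb E[R_T].$$
We write $\mu^+(x)=\max_i\mu_i(x)$ and $\mu_t^+=\mu^+(x_t)$.

Each mean falls by at most $L$ along a trajectory, so
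$$\sum_{t\le T}\big(\mu_{i_t}(x_t)-\mu_{i_t}(x_{t+1})\big)\le KL.\tag{2}$$
For a conservative field, $F(x_{t+1})-F(x_t)$ lies between $\mu_{i_t}(x_{t+1})$ and $\mu_{i_t}(x_t)$. Hence every sequence of pulls satisfies
$$F(x_{T+1})\le J_T\le F(x_{T+1})+KL.\tag{3}$$
This is the sense in which the order does not matter.

**Known regret bounds.** Stationary bandits are conservative with $\kappa=0$. With Gaussian noise and large $T$, their minimax regret is $\Omega(\sigma\sqrt{KT})$ (Auer et al., 2002; Lattimore and Szepesvári, 2020, Ch. 15). This lower bound applies to every class that contains them. Below, $C$ denotes a universal constant.

## 3 Two algorithms

### 3.1 FEWA

We recall the policy of Seznec et al. (2019). Let $c_t(h)=\sigma\sqrt{10\log(t)/h}$. At round $t$, all arms start active, and the following is done for $h=1,2,\dots$

1. If an active arm has fewer than $h$ samples, pull it and end the round.
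2. Otherwise, average the last $h$ rewards of each active arm. Discard the arms whose average is more than $2c_t(h)$ below the largest one.

The policy does not use $T$, $H$, $L$ or $\kappa$.

### 3.2 EWER: Exponential weights on exchange rules

When $\kappa=1$, a bad arm can decay as fast as the good ones without being pulled. Its old samples then keep making it look attractive, and FEWA returns to it too often. Our second policy competes with rules that say when a pull should be exchanged for another.

The policy receives $H$, $L$, $\sigma$ and a finite set $\mathcal G$ of *predictors* $\widehat g:Q\to\mathbb R^K$ for the interaction. Let
$$u=L/H,\qquad m=\lceil3+34K\log H\rceil.$$
A *staircase* is a non-increasing map from $\{0,\dots,H\}$ to $\{0,u,\dots,L\}$ that takes at most $m$ values. An *exchange rule* $\phi$ consists of a predictor $\widehat g\in\mathcal G$, staircases $s_1,\dots,s_K$, and possibly empty intervals $I_1,\dots,I_K\subseteq\{0,\dots,H\}$. It acts by
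$$\phi(x,j)=\begin{cases}\arg\max_i\big(\widehat g_i(x)+s_i(x_i)\big)&\text{if }x_j\in I_j,\\ j&\text{otherwise,}\end{cases}$$
with ties broken by index. The set $\Phi$ of all rules satisfies
$$\log|\Phi|\le\log|\mathcal G|+K(2m+2)\log(H+1).\tag{4}$$

**Algorithm EWER.** Set $\eta=\sqrt{\log|\Phi|/(KH)}$ and $a=\sigma\sqrt{2\log H}$. Let $q_1$ be uniform on $\Phi$. At round $t$:

1. Compute a stationary distribution $w_t$ of the Markov chain $j\mapsto\phi(x_t,j)$, where $\phi\sim q_t$. Let $w_t^\phi$ be the law of $\phi(x_t,j)$ for $j\sim w_t$.
2. Pull $i_t\sim w_t$. Clip the reward to $\bar o_t\in[-a,L+a]$ and set $\ell_t=(L+a-\bar o_t)/(L+2a)$.
3. Set $\widehat\ell_{t,i}=\ell_t\mathbb 1\{i_t=i\}/(w_{t,i}+\eta)$ and $q_{t+1}(\phi)\propto q_t(\phi)\exp(-\eta\langle w_t^\phi,\widehat\ell_t\rangle)$.

The update combines known tools: Exp4 (Auer et al., 2002), the fixed point used for internal regret (Stoltz and Lugosi, 2005; Blum and Mansour, 2007), and implicit exploration (Kocák et al., 2014; Neu, 2015). What is new is that so few rules control the regret against the optimal sequence of pulls. EWER enumerates $\Phi$ and is not computationally efficient.

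## 4 Regret analysis

**Theorem 1.** *Let $\mu$ satisfy Assumption 1 and be conservative, with spillover ratio $\kappa$. Let $2\le T\le H$. If $\kappa<1$, FEWA satisfies*
$$\mathbb E[R_T]\le C\sigma\sqrt{\frac{KT\log T}{1-\kappa}}+CKL\log T.$$
*For every finite $\kappa$, it satisfies*
$$\mathbb E[R_T]\le C\big(\sigma^2LKT^2\log T\big)^{1/3}+CKL\log T+(\kappa-1)_+LT.$$

**Comparison to Seznec et al. (2019).** For bounded means, the case $\kappa=0$ recovers their leading term. The same rate holds for every fixed $\kappa<1$, although each mean is now an unknown function of $K$ variables.

**Comparison to stochastic bandits.** For fixed $\kappa<1$, the leading term is optimal in both $K$ and $T$, up to $\sqrt{\log T}$. Below the threshold, interacting arms are thus no harder than stationary ones.

### 4.1 Sketch of the proof

The main step is a deterministic bound that holds for any policy.

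**Lemma 1.** *For a conservative field with finite spillover ratio $\kappa$, every sequence of pulls satisfies*
$$R_T\le2KL+\sum_{t\le T}\Big[\kappa\mu_t^++(1-\kappa)\mu_{T+1}^+-\mu_{i_t}(x_t)\Big]_+.$$

At $\kappa=0$, each pull is compared with the best value left at the end, as in the rested analysis. At $\kappa=1$, it is compared with the best current value. In between, a pull with gap $\gamma$ is charged only when $\mu_t^+$ is within $\gamma/(1-\kappa)$ of its final value.

While $\mu_t^+$ stays in a band of width $\gamma/2$, FEWA makes $\widetilde O(K/\gamma^2)$ pulls with gap about $\gamma$. Only $O(1/(1-\kappa))$ bands are charged, which gives the first bound. Appendices A and B contain the proofs.

### 4.2 Guarantees at the threshold

The exponent $2/3$ in Theorem 1 is the true worst-case behavior of FEWA at $\kappa=1$.

**Proposition 1.** *For large $T$, there is a two-armed conservative linear field with $\kappa=1$ and $L=2$ on which FEWA, run with $\sigma=1$ on noiseless rewards, has regret $\Omega(T^{2/3}/\sqrt{\log T})$.*

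We say that $\mathcal G$ *tracks $g$ with accuracy $\zeta$* if, for every sequence of $H$ pulls, some $\widehat g\in\mathcal G$ satisfies $\|\widehat g(x_t)-g(x_t)\|_\infty\le\zeta$ for all $t\le H$. The predictor may depend on the sequence.

**Theorem 2.** *Let $\mu_i(x)=g_i(x)+\rho_i(x_i)$, where $\mu$ and $g$ satisfy Assumption 1 and the $\rho_i$ are arbitrary own decays. Suppose that $g$ is conservative, that $\kappa(g)\le1$, and that $\mathcal G$ tracks $g$ with accuracy $\zeta$. Then EWER satisfies*
$$\overline R_H\le C\big(L+\sigma\sqrt{\log H}\big)\sqrt{KH\big(\log|\mathcal G|+K^2\log^2H\big)}+4\zeta H.$$

Describing an own decay uniformly to accuracy $\zeta$ takes at least of order $1/\zeta$ bits, which would lead back to $H^{2/3}$. The next lemma shows that a staircase with logarithmically many steps is enough.

**Lemma 2.** *Under the assumptions of Theorem 2, every sequence of $T\le H$ pulls satisfies*
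$$R_T\le2\max_{\phi\in\Phi}\sum_{t\le T}\big(\mu_{\phi(x_t,i_t)}(x_t)-\mu_{i_t}(x_t)\big)+4\zeta T+14KL.$$

The proof, in Appendix C, rounds each own decay down on a geometric grid centered at its value at the optimum. The rounding can be very coarse along most of the trajectory. However, the maximum principle forces concavity, and concavity confines the harmful pulls to a range where the total rounding error is a small fraction of the regret itself.

**Corollary 1.** *Let $\mu$ and $g$ be as in Theorem 2. In each case below, the bound holds for a set $\mathcal G$ that does not depend on the instance.*

*(a) If $g(x)=b-Ax$, then $\overline R_H=\widetilde O\big((L+\sigma)K^{3/2}\sqrt H\big)$.*

*(b) If $g(x)=\bar g(x/H)$ for a fixed $\bar g\in C^s([0,1]^K)$ and a known integer $s\ge1$, then $\overline R_H=\widetilde O\big(H^{(s+1)/(2s+1)}\big)$, uniformly in the own decays.*

### 4.3 Lower bounds and the dichotomy

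Above the threshold, even a known horizon and noiseless rewards do not help.

**Proposition 2.** *Let $1<\kappa\le2$ and $H=T$. For every policy, there is a noiseless conservative instance with spillover ratio at most $\kappa$ on which*
$$\mathbb E[R_T]\ge\frac{(\kappa-1)L}{12}\lfloor T/2\rfloor-L.$$

With Theorem 1, this shows that the minimax regret is $\Theta((\kappa-1)LT)$ as $T\to\infty$.

Proposition 2 concerns a worst-case interaction. The next result shows that both conditions are necessary for each individual interaction. Call a continuous non-increasing field $g:\mathbb R_+^K\to[0,1]^K$ a *profile*. For $\tau>0$, it defines the instances
$$\mu_i(x)=g_i(\tau x/H)+\rho_i(x_i).\tag{5}$$

**Theorem 3.** *Suppose that the profile $g$ is not conservative, or that $\kappa(g)>1$. Then there are $\tau,L,c>0$ such that, for all large $H$, some noiseless instance (5) with means in $[0,L]$ has $\overline R_H\ge cH$ for every policy. This includes policies that know $H$ and the instance.*

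Theorems 1 and 3 and Corollary 1(b) combine as follows.

**Corollary 2 (dichotomy).** *For any profile $g$, the following are equivalent.*

1. *$g$ is conservative and $\kappa(g)\le1$.*
2. *For all $\tau$ and $L$, some policy has $\overline R_H=o(H)$ uniformly over the instances (5) with means in $[0,L]$.*
3. *FEWA has the property in 2.*

*If these hold and $g$ is smooth, then for every $\delta>0$ a policy that does not know $g$ has $\overline R_H=O(H^{1/2+\delta})$. If they fail, the regret is linear for some $\tau$ and $L$.*

**Comparison to earlier impossibility results.** Seznec et al. (2020) and Genalti et al. (2026) construct particular hard families. Theorem 3 applies to every profile outside the learnable class, at the price of using an unknown horizon. Restless profiles in which the arms decay differently are not conservative. They are learnable alone, but none of them stays learnable once own decays are added.

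## 5 Conclusion

Order independence and the maximum principle describe exactly the interactions that rested rotting bandits tolerate. Strictly below the threshold, the stochastic rate survives with no change to FEWA. At the threshold, exchange rules recover square-root regret for linear interactions and come arbitrarily close for smooth ones.

Some questions remain at $\kappa=1$. For unknown interactions that are merely continuous, we only place the minimax exponent between $1/2$ and $2/3$. We also do not know whether Corollary 1(a) can be improved to $\sqrt{KT}$, or attained by an efficient policy.

## A Proof of the regret decomposition

We use an elementary fact twice: a Lipschitz function on $[0,1]$ whose lower right derivative is at least $-c$ on $[0,1)$ decreases by at most $c$.

*Proof of Lemma 1.* Put $\lambda=\mu_{T+1}^+$ and define
$$V(x)=\max\{F(y)-\lambda|y|:\ y\in Q,\ y\ge x\}.$$
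This is the maximum of $F(y\vee x)-\lambda|y\vee x|$ over $y\in Q$, so $V$ is Lipschitz. All means are at most $\lambda$ at points above $x_{T+1}$, so $V(x_{T+1})=F(x_{T+1})-\lambda T$. Also, $V(0)\ge F(y)-\lambda T$ whenever $y\ge0$ and $|y|=T$. By (3),
$$R_T\le KL+\sum_{t\le T}\big(V(x_t)-V(x_{t+1})\big).$$

Fix $t$, let $j=i_t$, and let $x=x_t+se_j$ with $s\in[0,1)$. Let $y$ attain $V(x)$.

If $y_j>x_j$, then $y$ stays feasible when $s$ grows slightly, and the right derivative of $V$ in $s$ is zero.

If $y_j=x_j$, we move $y$ along $e_j$ together with $x$. This shows that the lower right derivative is at least $\mu_j(y)-\lambda$. Each coordinate with $y_i>x_i$ can be decreased, so optimality gives $\mu_i(y)\ge\lambda$ for it. By (1),
$$\mu_j(x)-\mu_j(y)\le\kappa(\mu_t^+-\lambda).$$
This also holds when $y=x$, because $\mu_t^+\ge\lambda$.

Since $\mu_j(x)\ge\mu_j(x_{t+1})$, the two cases give
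$$V(x_t)-V(x_{t+1})\le\big[\lambda+\kappa(\mu_t^+-\lambda)-\mu_j(x_{t+1})\big]_+.$$
By (2), replacing $\mu_j(x_{t+1})$ with $\mu_j(x_t)$ costs at most $KL$ in total. ∎

## B Regret analysis of FEWA

Let $\bar\mu_{i,t}^h$ be the average of the means that arm $i$ had at its last $h$ pulls before round $t$. Let $\xi_t$ be the event that every empirical average available at round $t$ is within $c_t(h)$ of the corresponding $\bar\mu_{i,t}^h$.

The noises of the successive pulls of an arm, padded with zeros, are sub-Gaussian martingale differences. A union bound over arms, sample sizes and windows gives
$$\mathbb P(\xi_t^c)\le K\cdot\tfrac{t^2}{2}\cdot2t^{-5}=Kt^{-3}.$$

The next statement is Lemma 1 of Seznec et al. (2019). We include the argument to check that interactions do not affect it.

**Lemma 3.** *On $\xi_t$, we have $\bar\mu_{i_t,t}^h\ge\mu_t^+-4c_t(h)$ for all $1\le h\le x_{t,i_t}$.*

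*Proof.* Let $M_h$ be the largest $\bar\mu_{i,t}^h$ among the arms that enter filter $h$. On $\xi_t$, an arm attaining $M_h$ passes the filter. Means decrease along the trajectory, so lengthening its window can only increase its average. Thus $M_h\ge M_1\ge\mu_t^+$. Any arm that passes filter $h$ has $\bar\mu_{i,t}^h\ge M_h-4c_t(h)$, and $i_t$ passes all filters up to $x_{t,i_t}$. ∎

*Proof of Theorem 1.* First let $\kappa\le1$. Put
$$\gamma_t=\mu_t^+-\mu_{i_t}(x_t),\qquad d_t=\big[\gamma_t-(1-\kappa)(\mu_t^+-\mu_{T+1}^+)\big]_+,\qquad v=640\sigma^2\log T.$$
Lemma 1 gives $R_T\le2KL+\sum_td_t$. The rounds where $\xi_t$ fails contribute at most $2KL$ in expectation.

Fix $\gamma\in(0,L)$. Consider the rounds where $\xi_t$ holds, $d_t>0$ and $\gamma_t\in(\gamma,2\gamma]$. In these rounds,
$$0\le\mu_t^+-\mu_{T+1}^+\le\min\{L,\ 2\gamma/(1-\kappa)\}.$$
This range is covered by at most
$$b(\gamma)=\min\{3L/\gamma,\ 5/(1-\kappa)\}$$
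bands of width $\gamma/2$.

Suppose that arm $j$ is pulled in $N\ge2$ such rounds within one band. Let $s$ be the first and $t$ the last. The last $N-1$ pulls of $j$ before $t$ occur no earlier than $s$, so
$$\bar\mu_{j,t}^{N-1}\le\mu_j(x_s)<\mu_s^+-\gamma\le\mu_t^+-\gamma/2.$$
Lemma 3 then gives $N\le1+v/\gamma^2$.

Take $\epsilon\ge L/T$ and sum over the values $\gamma=2^k\epsilon<L$, $k\ge0$:
$$\begin{aligned}\sum_td_t\mathbb 1_{\xi_t}&\le\epsilon T+\sum_\gamma2\gamma Kb(\gamma)\Big(1+\frac v{\gamma^2}\Big)\\&\le\epsilon T+6KL\lceil\log_2T\rceil+\min\Big\{\frac{20Kv}{(1-\kappa)\epsilon},\ \frac{8KLv}{\epsilon^2}\Big\}.\end{aligned}$$
The choices $\epsilon=L/T+\sqrt{Kv/((1-\kappa)T)}$ and $\epsilon=L/T+(KLv/T)^{1/3}$ give the two bounds.

For $\kappa>1$, each summand of Lemma 1 is at most $\gamma_t+(\kappa-1)L$. The count with $b(\gamma)=3L/\gamma$ bounds $\sum_t\gamma_t$ without any condition on $\kappa$, which completes the proof. ∎

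*Proof of Proposition 1.* Let $H=T$, $h=\lceil T^{2/3}\rceil$, $\epsilon=h/T$ and $n=\lceil40h\sqrt{\log T}\rceil$. Take
$$\mu_2(x)=1-\frac{|x|}{2T},\qquad\mu_1(x)=\mu_2(x)+\epsilon.$$
The regret is $\epsilon$ times the number of pulls of arm 2.

Suppose that $t>n$ and that arm 2 was pulled fewer than $h/2$ times in the preceding $n$ rounds. We show that it is pulled at round $t$.

The last $h$ samples of arm 1 are at most $2h$ rounds old, so its averages over windows up to $h$ are at most $\mu_2(x_t)+2\epsilon$. The averages of arm 2 are at least $\mu_2(x_t)$. For large $T$ we have $c_t(h)>\epsilon$, so none of the first $h$ filters discards arm 2. If it has fewer than $h$ samples, it is pulled.

Otherwise, at least half of its last $h$ samples are more than $n$ rounds old. Their overall average is then at least
$$\mu_2(x_t)+\frac n{4T}>\mu_2(x_t)+2\epsilon+2c_t(h).$$
Arm 1 is therefore discarded by filter $h$ at the latest, and arm 2 is pulled.

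It follows that any $2n$ consecutive rounds contain at least $h/2$ pulls of arm 2. The regret is at least $\epsilon\lfloor T/(2n)\rfloor h/2$. ∎

## C Proof of the exchange guarantee

We first show that the maximum principle forces concavity. For linear fields, this is the classical fact that a symmetric kernel with the maximum principle is positive semidefinite (Ninomiya, 1957).

**Lemma 4.** *If $g=\nabla G$ satisfies Assumption 1 and $\kappa(g)\le1$, then $G$ is concave.*

*Proof.* Fix $\delta>0$, and put $G_\delta(x)=G(x)-\delta\|x\|_2^2/2$ and $p=\nabla G_\delta$. By (1), the following holds:

$(\ast)$ If $z\le x$ and $z\ne x$, the largest coordinate of $p(z)-p(x)$ is positive and is attained only where $x_i>z_i$.

We claim that $G_\delta(x)-\langle q,x\rangle$ has a unique maximizer on $Q$ for each $q\in\mathbb R^K$. Suppose that $x\ne y$ are maximizers, and let $z=x\wedge y$. By symmetry, assume
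$$\alpha:=\max_i\big(p_i(z)-p_i(x)\big)\ge\max_i\big(p_i(z)-p_i(y)\big).$$
By $(\ast)$, $\alpha$ is positive and is attained at some $i$ with $x_i>z_i=y_i$. Optimality gives $p_i(x)\ge q_i\ge p_i(y)$, so $p_i(z)-p_i(y)\ge\alpha$. Thus $y\ne z$, and the largest coordinate of $p(z)-p(y)$ is attained where $y_i=z_i$. This contradicts $(\ast)$.

Now let $\overline G_\delta$ be the concave envelope of $G_\delta$ on $Q$. Let $x$ be an interior point, and let $q$ be a supergradient of $\overline G_\delta$ there. By Carathéodory's theorem and compactness, $x$ is a convex combination $\sum_k\alpha_kx^k$ with $\alpha_k>0$ and $\overline G_\delta(x)=\sum_k\alpha_kG_\delta(x^k)$. Each $x^k$ maximizes $G_\delta-\langle q,\cdot\rangle$, so all of them equal $x$. Hence $G_\delta=\overline G_\delta$ on the interior, and $G_\delta$ is concave by continuity. Let $\delta\to0$. ∎

*Proof of Lemma 2.* Write $\mu=\nabla F$ and $\Sigma=\{z\ge0:|z|=T\}$. Let $y$ maximize $F$ on $\Sigma$, and put
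$$D(z)=F(y)-F(z),\qquad R=D(x_{T+1}),\qquad\beta=\frac1{16K}.$$
By (3), $R_T\le R+KL$.

**Step 1: Curvature of the own decays.** Let $r_i=\rho_i(y_i)$ and
$$B_i(v)=\int_{y_i}^v\big(r_i-\rho_i(s)\big)\,ds.$$
This is the integral of $|\rho_i-r_i|$ over the interval between $y_i$ and $v$. For $z\in\Sigma$, Lemma 4 gives
$$F(z)-F(y)\le\langle\mu(y),z-y\rangle-\sum_iB_i(z_i).$$
The inner product is non-positive because $y$ is optimal. Therefore
$$\sum_iB_i(z_i)\le D(z).\tag{6}$$

**Step 2: A rounded instance.** Take the points $r_i\pm u(1+\beta)^k$, $k\ge0$, that lie in $[0,L]$. Round them down to multiples of $u$ and add the point $0$. The resulting grid has at most $m$ points, since $\log(1+\beta)\ge1/(17K)$. Let $\psi_i(v)$ be the largest grid point not exceeding $v\in[0,L]$. Then
$$0\le v-\psi_i(v)\le\beta|v-r_i|+3u.$$

Replace each jump of $\psi_i$ by a linear ramp on a short open interval to its left, chosen to contain none of $\rho_i(0),\dots,\rho_i(H)$. The inequality is preserved. The function $\widehat\rho_i=\psi_i\circ\rho_i$ is then an own decay, its restriction to the integers is a staircase, and
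$$0\le\rho_i-\widehat\rho_i\le\beta|\rho_i-r_i|+3u.\tag{7}$$

The field $\widehat\mu=g+\widehat\rho$ has spillover ratio at most $1$. It is the gradient of
$$\widehat F(z)=F(z)-\sum_i\int_{y_i}^{z_i}(\rho_i-\widehat\rho_i).$$
We have $\widehat F(y)=F(y)$. For $z\in\Sigma$, (6), (7) and $\|z-y\|_1\le2H$ give
$$|\widehat F(z)-F(z)|\le\beta D(z)+6L.\tag{8}$$

**Step 3: The cost of a pull.** We track the best allocation that is still reachable, as Oki and Sakaue (2024) do in their analysis of greedy errors. Define
$$\Psi(x)=\max\{\widehat F(z):z\in\Sigma,\ z\ge x\},\qquad\Delta_t=\Psi(x_t)-\Psi(x_{t+1})\ge0.$$
The function $\Psi$ is Lipschitz, being the maximum of $\widehat F(x+(T-|x|)w)$ over probability vectors $w$. By (8),
$$\sum_t\Delta_t\ge\widehat F(y)-\widehat F(x_{T+1})\ge(1-\beta)R-6L.\tag{9}$$

Let $j=i_t$ and $x=x_t+se_j$ with $s\in[0,1)$, and let $z$ attain $\Psi(x)$. If $z_j>x_j$, the right derivative of $\Psi$ in $s$ is zero.

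Otherwise, since $z\ne x$, (1) provides an arm $i$ with $z_i>x_i$ and
$$\widehat\mu_j(x)-\widehat\mu_j(z)\le\widehat\mu_i(x)-\widehat\mu_i(z).$$
Moving $z$ along $e_j-e_i$ keeps it feasible as $s$ grows slightly. The lower right derivative is thus at least $\widehat\mu_j(z)-\widehat\mu_i(z)\ge\widehat\mu_j(x)-\widehat\mu_i(x)$. Consequently,
$$\Delta_t\le\widehat\mu^+(x_t)-\widehat\mu_{i_t}(x_{t+1}).\tag{10}$$

**Step 4: Costly pulls have small rounding error.** Let $I_j$ be the smallest integer interval that contains $x_{t,j}$ for all rounds with $i_t=j$ and $\Delta_t>0$.

At such a round, a point $z$ attaining $\Psi(x_t)$ has $z_j\in[x_{t,j},x_{t,j}+1)$, since it would otherwise stay feasible. It also has $\widehat F(z)\ge\widehat F(x_{T+1})$. By (8),
$$(1-\beta)D(z)\le(1+\beta)R+12L,$$
so $D(z)\le\frac32R+13L$. As $B_j$ is $L$-Lipschitz, (6) gives $B_j(x_{t,j})\le\frac32R+14L$.

Apply this at the endpoints $k_0\le k_1$ of a nonempty $I_j$. Monotonicity of $\rho_j$ gives
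$$\sum_{k\in I_j}|\rho_j(k)-r_j|\le2L+\int_{k_0}^{k_1}|\rho_j-r_j|\le2L+B_j(k_0)+B_j(k_1)\le3R+30L.$$
Since $\sum_j|I_j|\le T$, inequality (7) yields
$$\sum_j\sum_{k\in I_j}\big(\rho_j(k)-\widehat\rho_j(k)\big)\le\tfrac3{16}R+5L.\tag{11}$$

**Step 5: The rule.** Let $\phi$ consist of a predictor that tracks $g$ on this sequence, the staircases $\widehat\rho_i$, and the intervals $I_j$. Consider a round with $j=i_t$ and $x_{t,j}\in I_j$. The rule selects an arm whose $\widehat\mu$-value is within $2\zeta$ of the largest. Since $\mu\ge\widehat\mu$,
$$\mu_{\phi(x_t,j)}(x_t)-\mu_j(x_t)\ge\big(\widehat\mu^+(x_t)-\widehat\mu_j(x_t)\big)-2\zeta-(\rho_j-\widehat\rho_j)(x_{t,j}).$$
These rounds include all those with $\Delta_t>0$, and the rule gains zero in the other rounds. By (9), (10), (11), and (2) applied to $\widehat\mu$, its total gain is at least
$$\big(1-\beta-\tfrac3{16}\big)R-2\zeta T-(K+11)L.$$
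The coefficient of $R$ exceeds $1/2$. Using $R_T\le R+KL$ and $K\ge2$ finishes the proof. ∎

## D Regret analysis of EWER

*Proof of Theorem 2.* Fix $T\le H$, and write $\mathbb E_t$ for expectation given the past. Let $\bar\ell_{t,i}\in[0,1]$ be the conditional mean of $\ell_t$ if arm $i$ is pulled.

Stationarity means that $\sum_\phi q_t(\phi)w_t^\phi=w_t$. The usual bound for exponential weights with non-negative losses, followed by Jensen's inequality, gives for every $\phi$
$$\sum_t\langle w_t-w_t^\phi,\widehat\ell_t\rangle\le\frac{\log|\Phi|}\eta+\frac\eta2\sum_{t,i}w_{t,i}\widehat\ell_{t,i}^{\,2}.$$
From the definition of $\widehat\ell_t$,
$$\mathbb E_t\sum_iw_{t,i}\widehat\ell_{t,i}^{\,2}\le K,\qquad\mathbb E_t\langle w_t,\widehat\ell_t\rangle\ge\langle w_t,\bar\ell_t\rangle-\eta K.$$

The inequality $z/(1+z)\le\log(1+z)$ implies $\mathbb E_te^{\eta\widehat\ell_{t,i}}\le1+\eta\bar\ell_{t,i}$. By convexity, $\mathbb E_t\exp(\eta\langle w_t^\phi,\widehat\ell_t-\bar\ell_t\rangle)\le1$. Multiplying over rounds and summing over rules gives
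$$\mathbb E\max_\phi\sum_t\langle w_t^\phi,\widehat\ell_t-\bar\ell_t\rangle\le\frac{\log|\Phi|}\eta.$$

Finally, $\bar\ell_{t,i_t}-\bar\ell_{t,\phi(x_t,i_t)}$ lies in $[-1,1]$ and has conditional mean $\langle w_t-w_t^\phi,\bar\ell_t\rangle$. By Hoeffding's lemma, the expected maximum over $\phi$ of the summed deviations is at most $\sqrt{2T\log|\Phi|}$. Altogether,
$$\mathbb E\max_\phi\sum_t\big(\bar\ell_{t,i_t}-\bar\ell_{t,\phi(x_t,i_t)}\big)\le\frac{2\log|\Phi|}\eta+\frac{3\eta KT}2+\sqrt{2T\log|\Phi|}\le5\sqrt{KH\log|\Phi|}.$$

Clipping changes each mean reward by at most $2\int_a^\infty e^{-v^2/(2\sigma^2)}dv\le3\sigma/H$. Lemma 2 therefore gives
$$\mathbb E[R_T]\le10(L+2a)\sqrt{KH\log|\Phi|}+12\sigma+4\zeta H+14KL,$$
and (4) concludes. ∎

*Proof of Corollary 1.* (a) Assumption 1 places each $b_i$ and each $HA_{ij}$ in $[0,L]$. Rounding them to multiples of $L/H$ gives $\zeta\le2L/H$ and $\log|\mathcal G|=O(K^2\log H)$.

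(b) Split the rounds into $n$ blocks of length at most $\lceil H/n\rceil$. The block of a round is determined by $|x_t|$. Let a predictor assign to each block and each arm a polynomial in $x/H$, of degree below $s$, with coefficients in $H^{-1}\mathbb Z\cap[-H,H]$. Then $\log|\mathcal G|=O(n\log H)$.

Given a sequence of pulls, expand $\bar g$ at the first normalized state of each block and round the coefficients. For large $H$, the result belongs to $\mathcal G$ and has accuracy $O(n^{-s}+1/H)$. Take $n=\lceil H^{1/(2s+1)}\rceil$. ∎

## E Proofs of the lower bounds

*Proof of Proposition 2.* By scaling, take $L=3$. Let $\theta=\kappa-1$, $s(x)=x_1+\kappa x_2$ and
$$\mu_1(x)=2-\varphi(s(x)),\qquad\mu_2(x)=2+\theta/2-\kappa\varphi(s(x)),$$
where subscripts of $x$ denote coordinates. All other means are zero. The first instance has $\varphi=0$, and the second has $\varphi(s)=\min\{1,(s-T)_+\}$. Both are conservative, with spillover ratio at most $\kappa$.

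The instances agree during the first $T'=\lfloor T/2\rfloor$ rounds. Let $N$ be the expected number of pulls of arm 2 in those rounds. The expected regret in the first instance is at least $\theta(T'-N)/2$.

In the second instance, always pulling arm 1 earns $2T$. Consider any sequence with final counts $x$. The two means fall by at most $3$ in total, and $\int_0^s\varphi\ge s-T-1$. Arguing as for (3),
$$J_T\le2(x_1+x_2)+\frac{\theta x_2}2-\big(s(x)-T-1\big)+3\le2T-\frac{\theta x_2}2+4.$$
The expected regret is thus at least $\theta N/2-4$. One of the two expected regrets is at least $\theta T'/4-2$. ∎

*Proof of Theorem 3.* Put $n=H/\tau$. In each case we choose bounded non-increasing functions $r_i$ and set $\rho_i(k)=r_i(k/n)$ at the integers, with linear interpolation in between. Adding a common constant makes the $\rho_i$ non-negative and does not change the regret.

We also choose at most three horizons, and show that no sequence of pulls has regret $o(n)$ at all of them along any subsequence of values of $H$. This suffices: regrets are non-negative, so a policy with $\overline R_H=o(H)$ would have such a sequence among its realizations.

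**Case 1: $g$ is not conservative.** A continuous field with zero circulation around all axis-parallel rectangles is a gradient. Hence there are points
$$a^1,\qquad a^2=a^1+\alpha e_i,\qquad a^3=a^2+\alpha'e_j,\qquad\alpha,\alpha'>0,$$
such that the line integral of $g$ from $a^1$ to $a^3$ is larger, by some $c_0>0$, through $a^1+\alpha'e_j$ than through $a^2$. We force the worse order. Let $\tau=|a^3|$ and $T_k=\lfloor n|a^k|\rfloor$. For a large constant $M$, set
$$r_l(v)=M\sum_{k=1}^3\mathbb 1\{v<a_l^k\}.$$

Counts $nz$ collect $nM\sum_k|z\wedge a^k|+O(1)$ from the own decays. When $|z|=|a^k|$, this falls short of the amount for $a^k$ by at least $nM\|z-a^k\|_1/2-O(1)$. The interaction contributes between $0$ and $n\tau$. Regret $o(n)$ at $T_k$ therefore forces
$$\|x_{T_k+1}/n-a^k\|_1\le2\tau/M+o(1).$$

Apart from $O(n/M)$ rounds, the block $(T_1,T_2]$ thus consists of pulls of $i$, and the block $(T_2,T_3]$ consists of pulls of $j$. Swap the two blocks. The final counts are unchanged, and so is the reward from the own decays. Since $g$ is bounded and uniformly continuous on $[0,\tau]^K$, the reward from the interaction rises by at least $c_0n/2$ when $M$ and then $n$ are large. This contradicts regret $o(n)$ at $T_3$.

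**Case 2: $g$ is conservative and $\kappa(g)>1$.** There are points $a\le b$, with $S=\{i:b_i>a_i\}$ nonempty, and an arm $j\notin S$ such that
$$g_j(a)-g_j(b)=\delta+2\theta,\qquad\delta=\max_{i\in S}\big(g_i(a)-g_i(b)\big),\qquad\theta>0.$$
By continuity we may assume $a_j>0$. For a small $\epsilon>0$, consider the box $P=[a-\epsilon e_j,\ b]$. Define the own decays on the sides of $P$ as follows.

- For $i\in S$, let $r_i$ be affine, with $r_i(a_i)=-g_i(a)$ and $r_i(b_i)=-\delta-g_i(b)$. It is non-increasing by the definition of $\delta$.
- Let $r_j=\theta-g_j(a)$.
- For the other arms, the side is a single point, and $r_l=0$ there.

For every arm, let $r_l=4$ to the left of its side and $r_l=-4$ to the right.

Write $p=g+r$, and let $F$ be the potential of $g$ plus $\sum_l\int_0^{z_l}r_l$. Then $p_l\ge4$ to the left of side $l$, $|p_l|\le2$ on it, and $p_l\le-3$ to its right. Moreover, $p$ is continuous on $P$, and for $i\in S$,
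$$p_i(a)=0<\theta=p_j(a),\qquad p_i(b)=-\delta>-\delta-\theta=p_j(b).\tag{12}$$

Let $\tau_1=|a|$ and $\tau=\tau_2=|b|-\epsilon$, so that $\tau_1<\tau_2$ for small $\epsilon$. Every maximizer of $F$ on $\{z\ge0:|z|=\tau_k\}$ lies in $P$. Indeed, if a coordinate is below its lower bound, another is above its lower bound, and moving mass to the first increases $F$. If a coordinate is above its upper bound, another is below its upper bound, and moving mass to the second increases $F$.

The points of $P$ with $|z|=\tau_1$ lie within distance $2\epsilon$ of $a$, and they reach $a$ by moving mass from $S$ to $j$. The points with $|z|=\tau_2$ lie within distance $\epsilon$ of $b$, and they reach $b-\epsilon e_j$ by moving mass from $j$ to $S$. For small $\epsilon$, (12) shows that both moves strictly increase $F$. The unique maximizers are therefore $a$ and $b-\epsilon e_j$.

As in (3), a sequence with final counts $nz$ earns $nF(z)+O(1)$. By compactness, regret $o(n)$ at $T_k=\lfloor n\tau_k\rfloor$ forces the normalized counts to converge to the corresponding maximizer. Arm $j$ would then have $na_j+o(n)$ pulls at $T_1$, but only $n(a_j-\epsilon)+o(n)$ pulls at the later time $T_2$. This is impossible. ∎
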